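\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{cla}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{On the hardness of estimating anisotropy for high dimensional\\ Gaussian random fields under a lattice assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inversion-free objectives remove the linear algebra from covariance estimation for Gaussian random fields, but they leave a non-concave maximization. We show that in growing dimension this step can be intractable, and that no other estimator avoids the difficulty, provided that continuous learning with errors (CLWE) is hard. The field has a Mat\'ern, powered exponential or similar correlation function and is observed once at $n$ independent standard Gaussian sites in $\R^d$. Its anisotropy matrix is $M^2P+\sigma^2I_d/d$, where $P$ projects onto an unknown subspace of fixed dimension $q$. Either $\sigma$ or the nugget is positive. Let $M$ be a fixed power of $d$, $V=M^q$ and $n\approx V^b$. For $b<1$ the covariance matrix is well conditioned, and the global maximizers of the likelihood and of the inversion-free objective recover the subspace when $n\gg\sqrt{Vd\ln n}$ and $n\gg\sqrt V\,d\ln n$, respectively. Yet for $b<b_*$, under the CLWE assumption, no polynomial time algorithm can tell the data from white noise, or find a direction that beats a random guess by a polynomial factor. The exponent $b_*\in[2/3,1)$ is explicit and approaches one as the largest correlation between distinct sites decreases to zero. A linear time estimator finds such a direction for every $b>1$.
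\end{abstract}

\section{Introduction}

Gaussian random fields are a standard model for dependent data in geostatistics, computer experiments and machine learning. Their use begins with the estimation of covariance parameters, usually from one realization. Maximum likelihood is consistent and asymptotically normal under increasing domain sampling \cite{MM,Bachoc}, but it faces two computational difficulties. Each evaluation of the likelihood involves linear systems with a large dense matrix, and the likelihood may have several local maxima \cite{WR}.

The first difficulty has received most of the attention. Iterative solvers reduce it \cite{SCA}, and their worst case cost is now well understood \cite{DEM}. Anitescu, Chen and Stein (ACS) \cite{ACS} removed it by introducing an objective in which no inverse appears. Keshavarz, Scott and Nguyen \cite{KSN} studied this objective on perturbed lattices of fixed dimension, with geometric anisotropy as their leading example; see also \cite{KNS}. Their results state that its global maximizer converges at a nearly minimax rate, and that so does every stationary point. This suggests that nothing expensive remains once the inverse is gone.

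In fixed dimension a grid search could stand in for the stationary point result. The question becomes essential when the number of parameters grows. This happens when an anisotropy matrix of the form ``low rank plus diagonal'' is fitted in order to discover the few directions along which a response varies \cite[Section 5.1]{RW}, \cite{GOH}. Multimodality is a known obstacle to fitting length scales in many dimensions \cite{Cai}. We ask whether a better objective or a better optimizer could always overcome it. Under a standard complexity assumption, the answer is no.

Our assumption is the hardness of continuous learning with errors (CLWE), which Bruna, Regev, Song and Tang \cite{BRST} derived from worst case lattice problems; see also \cite{GVV}. The closest earlier result is that of Song, Zadik and Bruna \cite{SZB}, who used CLWE to show that a periodic function of one hidden projection is hard to learn. Periodicity is essential to their argument. A sample path of a Mat\'ern field is not periodic, its spectrum is largest at the origin, and its values at all $n$ sites must have a prescribed joint Gaussian law. Lower bounds for general index models are available for restricted classes of algorithms \cite{DPLB,LM}, as is a quadratic gap for regression with oblivious contamination \cite{DGKLP}. The use of average case reductions for statistical lower bounds follows Berthet and Rigollet \cite{BR}. We know of no earlier such reduction for the parameters of a standard covariance function.

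\paragraph{Outline of main results.}
The field is observed at $n$ standard Gaussian sites in $\R^d$. It has inverse range $M$ along an unknown subspace $W_0$ of fixed dimension $q$, so the projected sites spread over about $V=M^q$ correlation cells. Both $M$ and $n\approx V^b$ are fixed powers of $d$. The correlation function is valid in every dimension, H\"older continuous and rapidly decaying, and the correlation between distinct sites stays bounded away from one. Section \ref{sec:setup} gives the precise conditions.
\begin{enumerate}[label=(\alph*)]
\item For $b<1$, maximum likelihood recovers $W_0$ when $n\gg\sqrt{Vd\ln n}$. This is optimal up to the logarithm. ACS's estimator recovers $W_0$ when $n\gg\sqrt V\,d\ln n$.
\item If CLWE is hard and $b<b_*$, no polynomial time algorithm can distinguish the data from white noise or find a direction appreciably correlated with $W_0$. Here $b_*\ge2/3$ is explicit. Where (a) and (b) overlap, it is intractable to maximize the objective in question, or to sample from the posterior.
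\item For $b>1$ a linear time estimator finds such a direction. The exponent $b_*$ tends to one as the largest correlation tends to zero, so (b) is sharp in that limit.
\end{enumerate}
Thus, for a weakly correlated field with $V$ a large power of $d$, and under the CLWE assumption, efficient algorithms need nearly the square of the statistically sufficient sample size.

The main step is a reduction that simulates the field without knowing $W_0$. From CLWE samples we obtain, for each site, a short list that contains its hidden projection, up to a tiny error. We then correlate any two responses whose lists nearly meet. Every correlation that the model requires is created in this way, together with a much larger number of false ones. We randomize the lists so that the false correlations vanish in total variation, even for an observer who is told $W_0$.

\paragraph{Plan of the paper.}
Section \ref{sec:setup} describes the model, the two objectives and the hardness assumption. Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. The proofs are in Section \ref{sec:proofs}, with two auxiliary lemmas in the Appendix.

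\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_W$ for the orthogonal projection onto $W$. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $D(\cdot\|\cdot)$. Positive constants $c,C$ may change from line to line, and depend only on quantities declared fixed. An event holds \emph{with high probability} if its probability tends to one as $d\to\infty$.

\section{Problem set up and the hardness assumption}\label{sec:setup}

\begin{assu}\label{as:K}
The function $K:[0,\infty)\to(0,1]$ is fixed and satisfies the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item $K(x)=\int e^{-\lambda x^2}\mu(d\lambda)$ for a probability measure $\mu$ on $(0,\infty)$.
\item $|K(x)-K(x')|\le C|x-x'|^{\alpha}$ for some $\alpha\in(0,1]$.
\item $x^lK(x)\to0$ as $x\to\infty$, for every $l$.
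\end{enumerate}
\end{assu}

Condition (A1) makes $K$ a strictly decreasing correlation function that is valid in every dimension. All Mat\'ern and powered exponential functions, including the squared exponential, satisfy (A1)--(A3).

\begin{assu}\label{as:design}
An integer $q\ge1$ and numbers $a,b>0$ and $\sigma,\tau\ge0$ with $\sigma+\tau>0$ are fixed. As $d\to\infty$,
\[
M=d^{a},\qquad V=M^q,\qquad n=\lceil V^b\rceil .
\]
The sites $S=(s_1,\dots,s_n)$ are independent $\cN(0,I_d)$ vectors.
\end{assu}

For a $q$-dimensional subspace $W\subset\R^d$, define the anisotropy matrix and the covariance matrix by
\begin{equation}\label{eq:model}
A_W=M^2P_W+\frac{\sigma^2}{d}I_d,\qquad
R_n(W)=\Big[K\Big(\sqrt{(s_i-s_j)^\top A_W(s_i-s_j)}\Big)\Big]_{i,j=1}^n+\tau I_n .
\end{equation}
We observe $S$ and a vector $Y$ with $Y\mid S\sim\cN(0,R_n(W_0))$. Only $W_0$ is unknown. When $\sigma>0$ and $\tau=0$, this is a noise-free geometric anisotropic field in the sense of \cite[Definition 3.1]{KSN}.

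Let $\PP_{W_0}$ be the law of $(S,Y)$, and let $\bar\PP$ be the joint law of $(W_0,S,Y)$ when $W_0$ is uniformly distributed. Under the \emph{white noise} law $\PP_\circ$, the vector $Y\sim\cN(0,(1+\tau)I_n)$ is independent of $S$. ACS's objective and the log-likelihood are
\[
F_n(W)=Y^\top R_n(W)Y-\tfrac12\|R_n(W)\|_F^2,\qquad
\ell_n(W)=-\tfrac12Y^\top R_n(W)^{-1}Y-\tfrac12\ln\det R_n(W).
\]
We write $\ell_\circ$ for the second expression with $(1+\tau)I_n$ in place of $R_n(W)$.

The results are expressed through four quantities:
\begin{equation}\label{eq:params}
N=\frac{n^2}{V},\qquad \kappa=\frac{K(\sqrt2\,\sigma)}{1+\tau},\qquad m=\Big\lceil\frac1\kappa\Big\rceil,\qquad b_*=\frac{m}{m+1}.
\end{equation}
Here $N$ is the order of the number of strongly correlated pairs. Since $\|s_i-s_j\|^2\approx2d$, the number $\kappa\in(0,1)$ is, in the limit, the largest possible correlation between two distinct observations. Note that $m\ge2$ and $(m-1)\kappa<1$.

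We now recall CLWE in dimension $k$ with noise level $\beta$. An algorithm may request independent samples $(x,z)\in\R^k\times\R/\Z$ with $x\sim\cN(0,I_k)$. In the \emph{planted} case there is a fixed secret $v$, drawn uniformly from the unit sphere, and
\[
z=\sqrt k\,\langle v,x\rangle+\beta\xi \pmod 1,\qquad \xi\sim\cN(0,1)\text{ independent of }x .
\]
In the \emph{null} case $z$ is uniform and independent of $x$. The \emph{advantage} of a test is the difference between its acceptance probabilities in the two cases.

\begin{assu}\label{as:clwe}
For every fixed $c>0$ and $\beta=k^{-c}$, no randomized algorithm with running time polynomial in $k$ has an advantage that stays bounded away from zero as $k\to\infty$.
\end{assu}

\begin{rem}
The main theorem of \cite{BRST} concerns CLWE with frequency $\gamma\ge2\sqrt k$ and noise width $\beta'\in(0,1)$, where $\gamma/\beta'$ is polynomially bounded. It turns a polynomial time distinguisher into polynomial time quantum algorithms that approximate the lattice problems GapSVP and SIVP, in the worst case, within polynomial factors. In their normalization our problem has $\gamma=\sqrt{2\pi k}$ and $\beta'=\sqrt{2\pi}\beta$. So Assumption \ref{as:clwe} holds unless such quantum algorithms exist. As in that literature, we compute with real numbers and suppress rounding. We also take $K$ to be computable in polynomial time.
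\end{rem}

\section{Main results}\label{sec:main}

\subsection{Consistency and the statistical threshold}

We first show that the problem is statistically well posed far below $n=V$.

\begin{thm}\label{thm:cons}
Suppose that Assumptions \ref{as:K} and \ref{as:design} hold with $b<1$. There are constants $c_0,C_0>0$ such that, for every $W_0$, the following hold with high probability under $\PP_{W_0}$. The eigenvalues of $R_n(W_0)$ lie in $[c_0,C_0]$, and:
\begin{enumerate}[label=(\alph*)]
\item If $N/(d\ln n)^2\to\infty$, every $W$ with $F_n(W)\ge\max F_n-c_0N$ satisfies $\|P_W-P_{W_0}\|\le C_0/M$.
\item If $N/(d\ln n)\to\infty$, the same is true with $\ell_n$ in place of $F_n$. Moreover $\max\ell_n-\ell_\circ\ge c_0N$, an event whose probability under $\PP_\circ$ tends to zero.
\end{enumerate}
\end{thm}

For lower bounds we use a much weaker goal than recovering $W_0$. The estimator need only return one unit vector $\hat w$ for which $\|P_{W_0}\hat w\|$ is large. A random guess achieves order $d^{-1/2}$.

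\begin{thm}\label{thm:info}
Under Assumptions \ref{as:K} and \ref{as:design}, every unit vector $\hat w=\hat w(S,Y)$ satisfies
\[
\E_{\bar\PP}\|P_{W_0}\hat w\|^2\le C\,\frac{1+N}{d}.
\]
\end{thm}

Consistent estimation is therefore impossible when $N=o(d)$, and the condition in Theorem \ref{thm:cons}(b) is sharp up to its logarithm.

\subsection{Computational hardness and its near optimality}

The next theorem is the core of the paper. It needs no complexity assumption.

\begin{thm}\label{thm:red}
Suppose that Assumptions \ref{as:K} and \ref{as:design} hold with $b<b_*$. For every sufficiently large fixed integer $p$ there are $c>0$ and a randomized polynomial time algorithm with the following properties. It receives CLWE samples in dimension $k$ with $\beta=k^{-c}$. With $d=k^p$, it returns sites $S$, a vector $Y$ and a subspace $H\subset\R^d$ of dimension $qk$. As $k\to\infty$:
\begin{enumerate}[label=(\alph*)]
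\item In the planted case there is a subspace $W_0\subset H$, determined by the secret and the internal randomness, such that the law of $(W_0,S,Y)$ is within total variation $o(1)$ of $\bar\PP$.
\item In the null case the law of $(H,S,Y)$ is within total variation $o(1)$ of the law under which $H$ is uniform and independent of $(S,Y)\sim\PP_\circ$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:hard}
Suppose that Assumptions \ref{as:K}, \ref{as:design} and \ref{as:clwe} hold with $b<b_*$, and fix $\epsilon>0$. Then every randomized polynomial time test $T(S,Y)\in\{0,1\}$ and every randomized polynomial time unit vector $\hat w(S,Y)$ satisfy
\[
\liminf_{d\to\infty}\big|\bar\PP(T=1)-\PP_\circ(T=1)\big|=0,\qquad
\liminf_{d\to\infty}\bar\PP\big(\|P_{W_0}\hat w\|\ge d^{-1/2+\epsilon}\big)=0 .
\]
\end{thm}

Both objectives can be evaluated in polynomial time, and their global maximizers are consistent. The difficulty must therefore lie in the search.

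\begin{cor}\label{cor:opt}
Let the assumptions of Theorem \ref{thm:hard} hold, and let the data be drawn from $\bar\PP$.
\begin{enumerate}[label=(\alph*)]
\item If $b>\frac12+\frac1{aq}$, no polynomial time algorithm returns a subspace $W$ with $F_n(W)\ge\max F_n-c_0N$ with probability bounded away from zero.
\item If $b>\frac12+\frac1{2aq}$, the same is true for $\ell_n$. In addition, no polynomial time algorithm samples from a law whose expected total variation distance to the posterior of $W_0$ stays bounded away from one.
\end{enumerate}
\end{cor}

Since $b_*\ge2/3$, the range of $b$ in (a) is nonempty whenever $aq>6$, and that in (b) whenever $aq>3$. In particular, the inverse range $M$ may be an arbitrarily small power of $d$ if $q$ is a large constant.

The last result shows that the range of $b$ in Theorem \ref{thm:hard} cannot be extended beyond one. It uses the classical first moment estimator for index models \cite{LD}.

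\begin{thm}\label{thm:easy}
Suppose that Assumptions \ref{as:K} and \ref{as:design} hold with $b>1$. Let $Z=\sum_iY_is_i$ and $\hat w=Z/\|Z\|$, which takes $O(nd)$ operations. For every $W_0$ and every $\epsilon<\min\{aq(b-1)/2,\,1/4\}$, we have $\|P_{W_0}\hat w\|\ge d^{-1/2+\epsilon}$ with high probability. If $\sigma=0$ and $n/(Vd)\to\infty$, then $\|P_{W_0}\hat w\|\to1$ in probability.
\end{thm}

\begin{rem}
Take $K(x)=e^{-x^2}$, $\sigma=1$, no nugget, $q=3$ and $M=d$. Then $m=8$ and $b_*=8/9$. Write $n\approx d^{e}$. Consistent estimation is impossible for $e<2$. Maximum likelihood recovers $W_0$ for $2<e<3$, and ACS's estimator does so for $5/2<e<3$. Under Assumption \ref{as:clwe}, efficient algorithms cannot tell the field from white noise for $e<8/3$. The linear time estimator beats random guessing for $e>3$.
\end{rem}

\section{Discussion}\label{sec:disc}

Removing the inverse makes the objective cheap to evaluate. Our results show that, under Assumption \ref{as:clwe}, neither this nor a well conditioned covariance matrix makes estimation tractable in growing dimension. They do not conflict with the statements of \cite{KSN}, where the dimension is fixed, the sites form a perturbed lattice, and the eigenvalues of the anisotropy matrix lie in a fixed compact subset of $(0,\infty)$. Three questions remain open.
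\begin{enumerate}[label=(\alph*)]
\item For fixed $\kappa$ we do not decide the range $b_*\le b\le1$. The restriction enters because we keep the false correlations in clusters small enough to be diagonally dominant.
\item In our hard regime $N=o(n)$, so most sites have no strongly correlated neighbour. Theorem \ref{thm:easy} gives a consistent direction only when $n\gg Vd$ and $\sigma=0$. It is natural to ask whether consistent estimation stays hard for $V\le n\ll Vd$.
\item Our hidden subspace has an arbitrary orientation. The reduction says nothing about diagonal anisotropy matrices, which would need a different argument.
\end{enumerate}

\section{Proofs of the main results}\label{sec:proofs}

Let $t_i\in\R^q$ be the coordinates of $P_{W_0}s_i$ in an orthonormal basis of $W_0$. They are independent standard Gaussian vectors. For $i\ne j$ put
\[
\Psi_{ij}(x)=K\Big(\sqrt{x^2+\sigma^2\|s_i-s_j\|^2/d}\Big),\qquad\text{so that}\qquad R_n(W)_{ij}=\Psi_{ij}\big(M\|P_W(s_i-s_j)\|\big).
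\]
Each $\Psi_{ij}$ is decreasing, is bounded by $K$, and satisfies (A2). Let $\cE$ be the event that
\[
\big|\langle s_i,s_j\rangle/d-\mathbf 1_{\{i=j\}}\big|\le d^{-1/3}\qquad\text{for all }i,j .
\]
By Lemma \ref{lem:sites}, $\Pr(\cE^c)=o(1/d)$, and on $\cE$ we have $R_n(W)\succeq cI_n$ for all $W$. Throughout, $d$ is taken sufficiently large.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
We work on $\cE$. Let $\epsilon=(1-b)/2$. Given $t_i$, another $t_j$ lies within $M^{\epsilon-1}$ of it with probability at most $CV^{\epsilon-1}$. The probability that some $t_i$ has $l$ such neighbours is thus at most $n(CV^{-\epsilon})^l$, which tends to zero for a fixed $l>b/\epsilon$. All other entries in a row of $R_n(W_0)$ add up to at most $nK(M^\epsilon)\to0$. The row sums are therefore bounded, and $\|R_n(W_0)\|\le C$ with high probability.

Let $\mathcal F=\{W:\|P_W-P_{W_0}\|>C_1/M\}$, where $C_1$ is chosen below.

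\begin{cla}\label{cl:pairs}
Suppose that $N/d\to\infty$. There are $c_1,\psi>0$ such that, with high probability, the following holds for all $W\in\mathcal F$. The matrix $\Delta=R_n(W_0)-R_n(W)$, whose diagonal is zero, satisfies $\Delta_{ij}\ge\psi$ for at least $c_1N$ disjoint pairs $\{i,j\}$. The same holds for $\Delta=R_n(W_0)-(1+\tau)I_n$.
\end{cla}

\begin{proof}[Proof of Claim \ref{cl:pairs}]
Cut $[0,1]^q$ into $\lceil\sqrt qM\rceil^q$ equal cubes. Each has diameter at most $1/M$ and Gaussian measure of order $1/V$. Since $n=o(V)$, the number of cubes that contain at least two of the $t_i$ has mean of order $N$. Multinomial counts are negatively associated \cite{DR}, so its variance is at most its mean. With high probability we can therefore select, as a function of the $t_i$, at least $2c_1N$ disjoint pairs with $\|t_i-t_j\|\le1/M$. For these pairs,
\[
R_n(W_0)_{ij}\ge2\psi:=K\big(\sqrt{1+3\sigma^2}\big).
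\]
This proves the last assertion.

Given the $t_i$, the vectors $\zeta=(I_d-P_{W_0})(s_i-s_j)/\sqrt2$ of the selected pairs are independent and standard Gaussian in $W_0^\perp$. For a unit vector $e\in W_0^\perp$ we have $\Pr(|\langle e,\zeta\rangle|\ge1/2)>0.6$. These events form a class of VC dimension $O(d)$, so their empirical frequencies are uniformly accurate to $O_{\PP}(\sqrt{d/N})$ \cite[Section 8.3]{Ver}. Hence, with high probability, for every $e$ at least half of the selected pairs have $|\langle e,\zeta\rangle|\ge1/2$.

A subspace $W\in\mathcal F$ contains a unit vector $y=P_{W_0}y+\eta e$ with $e$ as above and $\eta>C_1/M$. For at least half of the selected pairs,
\[
M\|P_W(s_i-s_j)\|\ge M|\langle y,s_i-s_j\rangle|\ge C_1/\sqrt2-1 .
\]
Choose $C_1$ with $K(C_1/\sqrt2-1)\le\psi$. Then $R_n(W)_{ij}\le\psi$ for these pairs.
\end{proof}

With high probability $\|Y\|\le n$. By (A2) and the bound $R_n(W)\succeq cI_n$, both objectives then differ at $W$ and $W'$ by at most $n^C\|P_W-P_{W'}\|^\alpha$. A volume argument for orthonormal frames in $\R^{dq}$ gives a deterministic net in $\mathcal F$, of cardinality at most $\exp(Cd\ln n)$, that approximates both objectives on $\mathcal F$ to within one. We now condition on sites for which all the preceding bounds hold, and fix $W$ in the net.

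For part (a), write
\[
F_n(W)-F_n(W_0)=-\tfrac12\|\Delta\|_F^2-\big\{Y^\top\Delta Y-\tr(R_n(W_0)\Delta)\big\}.
\]
For a standard Gaussian vector $g$, the Hanson--Wright inequality \cite[Theorem 1.1]{RV} reads
\[
\Pr\big(|g^\top Bg-\tr B|>x\big)\le2\exp\big(-c\min\{x^2/\|B\|_F^2,\;x/\|B\|\}\big).
\]
Take $B=R_n(W_0)^{1/2}\Delta R_n(W_0)^{1/2}$, for which $\|B\|\le\|B\|_F\le C\|\Delta\|_F$, and take $x=\|\Delta\|_F^2/4$. Claim \ref{cl:pairs} gives $\|\Delta\|_F^2\ge cN$. So $F_n(W)\le F_n(W_0)-cN$, except with probability $2e^{-c\sqrt N}$. Since $\sqrt N/(d\ln n)\to\infty$, a union bound over the net proves (a).

For part (b), compress $\Delta$ to the span of the orthonormal vectors $(e_i+e_j)/\sqrt2$, where $\{i,j\}$ runs over $l\ge c_1N$ pairs from Claim \ref{cl:pairs}. The compression has trace at least $\psi l$. Its eigenvalues are at most $C$, because $\Delta\preceq R_n(W_0)$. Hence at least $\psi l/(2C)$ of them are at least $\psi/2$. On the span of the corresponding eigenvectors,
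\[
x^\top R_n(W)x\le\Big(1-\frac{\psi}{2C}\Big)x^\top R_n(W_0)x .
\]
By the min--max principle, at least $cN$ of the eigenvalues $\mu_i$ of $R_n(W_0)^{-1}R_n(W)$ are at most $1-\psi/(2C)$. A Gaussian integral now gives
\[
\E\big[e^{(\ell_n(W)-\ell_n(W_0))/2}\mid S\big]=\prod_{i=1}^n\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\le e^{-cN}.
\]
Thus $\ell_n(W)\le\ell_n(W_0)-cN$, except with probability $e^{-cN/2}$. A union bound proves the first statement of (b). The same argument with $(1+\tau)I_n$ in place of $R_n(W)$ gives $\ell_n(W_0)-\ell_\circ\ge cN$. Under $\PP_\circ$ we have $\E[e^{\ell_n(W)-\ell_\circ}\mid S]=1$ for each $W$. Markov's inequality on a net of all subspaces then gives $\max\ell_n-\ell_\circ\le Cd\ln n=o(N)$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Let $w$ be a fixed unit vector and $W_0$ uniform. The product of $\|P_{W_0}w\|^2$ with an independent $\chi^2_d$ variable is $\chi_q^2$. By Jensen's inequality, $\E\exp(d\|P_{W_0}w\|^2/4)\le2^{q/2}$.

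Condition on $S\in\cE$. Apply the inequality $\E_Pf\le D(P\|Q)+\ln\E_Qe^f$, where $P$ is the law of $(W_0,Y)$, and under $Q$ the vector $Y$ is white noise independent of $W_0$. With Lemma \ref{lem:gauss}(a) this gives
\[
\frac d4\,\E\big[\|P_{W_0}\hat w\|^2\mid S\big]\le C\,\E\big[\|R_n(W_0)-(1+\tau)I_n\|_F^2\mid S\big]+\frac q2\ln2 .
\]
The squared Frobenius norm has expectation at most $n^2\,\E K^2(M\|t_1-t_2\|)\le CN$. The event $\cE^c$ contributes $o(1/d)$ to $\E\|P_{W_0}\hat w\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
\setcounter{cla}{0}
Put
\[
r=\frac kM,\qquad \rho=\frac{k^{5q}}{V}.
\]
Since $b(m+1)<m$, for all large $p$ we have $qk\le d$ and
\begin{equation}\label{eq:small}
n^{m+1}\rho^m\to0,\qquad\text{and hence}\qquad n\rho\to0 .
\end{equation}
Choose $c$ so that $\beta=k^{-c}\le n^{-2/\alpha}/M$.

We first convert CLWE samples, which reveal a projection modulo one fixed lattice, into samples that reveal it modulo a random lattice.

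\begin{cla}\label{cl:coset}
Using at most $3q$ CLWE samples on average, one can generate three objects: a $q\times k$ matrix $X$ with independent $\cN(0,1)$ entries, a matrix $B=hO$, and a coset $u+B\Z^q$. Here $h$ is uniform on $[k^{-1/2},k^{-1/2}(1+1/k)]$, and $O$ is an independent Haar orthogonal $q\times q$ matrix. Moreover:
\begin{enumerate}[label=(\roman*)]
\item in the planted case $u=Xv+\beta\xi$, where $\xi\sim\cN(0,I_q)$ and $X,\xi,B$ are independent;
\item in the null case $u$ is uniform on $B[0,1)^q$ given $B$, and $(B,u)$ is independent of $X$.
\end{enumerate}
The algorithm learns the coset, but not its representative $u$.
\end{cla}

\begin{proof}[Proof of Claim \ref{cl:coset}]
Draw $h$ and set $\lambda=h\sqrt k\in[1,1+1/k]$. Request samples $(x,z)$, and accept each with probability $\exp(-(\lambda^2-1)\|x\|^2/2)$. The acceptance rate is $\lambda^{-k}\ge1/3$, and an accepted $x$ has law $\cN(0,\lambda^{-2}I_k)$. So $x'=\lambda x$ is standard Gaussian, whatever the value of $h$. In the planted case,
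\[
hz=\langle v,x'\rangle+h\beta\xi\pmod h .
\]
Add an independent $\cN(0,(1-h^2)\beta^2)$ variable to $hz$. The total noise is then $\cN(0,\beta^2)$, whatever the value of $h$. In the null case the result is uniform modulo $h$ and independent of $x'$.

Do this $q$ times with the same $h$. This gives a standard Gaussian matrix $X'$ and a coset $u'+h\Z^q$, with $u'=X'v+\beta\xi'$ in the planted case. Now draw $O$ and put $X=OX'$ and $u=Ou'$. By rotation invariance, $(X,O\xi')$ is standard Gaussian and independent of $(h,O)$. The null case follows in the same way.
\end{proof}

Generate $n$ independent copies $(X_i,B_i,u_i+B_i\Z^q)$. Stopping each rejection step after $k$ trials makes the running time polynomial, and fails with probability at most $nq(2/3)^k\to0$.

\emph{The sites.} Draw a Haar orthogonal $d\times d$ matrix $U$. Let $s_i$ be the image under $U$ of the vector formed by the $qk$ entries of $X_i$ and $d-qk$ fresh $\cN(0,1)$ variables. Let $H=U(\R^{qk}\times\{0\})$. The sites are independent standard Gaussian vectors, independent of $U$ and of the secret. In the planted case the $q$ coordinates of $X_iv$ are the inner products of $s_i$ with $q$ orthonormal vectors in $H$ that do not depend on $i$. Their span $W_0$ is uniformly distributed and independent of $S$, and $t_i=X_iv$.

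\emph{The responses.} For each site form the list
\[
L_i=(u_i+B_i\Z^q)\cap\{y\in\R^q:\|y\|\le\sqrt k\}.
\]
For any family $\bL=(L_1,\dots,L_n)$ of finite subsets of $\R^q$, a \emph{contact} between $i\ne j$ is a pair $(y,y')\in L_i\times L_j$ with $\|y-y'\|\le r$. Join $i$ and $j$ if they have a contact. Call $\bL$ \emph{sparse} if each pair of indices has at most one contact and each connected component has at most $m$ vertices. Removing points from the lists preserves sparsity.

For sparse $\bL$ define the matrix $\Sigma(\bL)$ by
\[
\Sigma(\bL)_{ii}=1+\tau,\qquad
\Sigma(\bL)_{ij}=\begin{cases}\Psi_{ij}(M\|y-y'\|)&\text{if $(y,y')$ is the contact between $i$ and $j$},\\ 0&\text{if there is no contact.}\end{cases}
\]
On $\cE$ we have $\max_{i\ne j}\Psi_{ij}(0)\le\kappa(1+\tau)+o(1)$. Since $(m-1)\kappa<1$, there is a constant $\delta>0$ such that
\begin{equation}\label{eq:dom}
\sum_{j\ne i}|\Sigma(\bL)_{ij}|\le1+\tau-\delta\qquad\text{for all $i$ and all sparse $\bL$}.
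\end{equation}
In particular $\delta I_n\preceq\Sigma(\bL)\preceq2(1+\tau)I_n$. Let $\QQ(\bL)=\cN(0,\Sigma(\bL))$ if $\cE$ holds and $\bL$ is sparse, and let $\QQ(\bL)=\cN(0,I_n)$ otherwise. The algorithm outputs $Y\sim\QQ(\bL)$. All steps take polynomial time, since $q$ is fixed.

\emph{Analysis of the lists.} Let $\mathcal A$ be the event that $\|u_i\|\le\sqrt k$ for all $i$. Its complement has probability at most $Cne^{-ck}\to0$. On $\mathcal A$,
\[
L_i\subset\{u_i+B_iz:z\in\mathcal J\},\qquad \mathcal J=\{z\in\Z^q:\|z\|\le2k\},\qquad|\mathcal J|\le(5k)^q .
\]
Given $B_i$, the vector $u_i$ has density at most $k^{q/2}$ in both cases. For $z\ne0$ the vector $B_iz$ has a uniform direction. Its length is at least $k^{-1/2}$ and is uniform on an interval of length at least $k^{-3/2}$. So its density is at most $Ck^{(q+2)/2}$. A ball of radius $2r$ has volume $Ck^q/V$. Therefore $u_i$ (given $B_i$) and $B_iz$ (for $z\neq0$) each fall in a prescribed ball of radius $2r$ with probability at most
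\begin{equation}\label{eq:ball}
\varpi=Ck^{3q}/V,\qquad\text{and}\qquad|\mathcal J|^2\varpi\le C\rho .
\end{equation}

\begin{cla}\label{cl:sparse}
In both cases, $\Pr(\mathcal A\cap\{\bL\text{ is not sparse}\})\le C(n^{m+1}\rho^m+n^2\rho^2)$.
\end{cla}

\begin{proof}[Proof of Claim \ref{cl:sparse}]
A component with more than $m$ vertices contains a tree on $m+1$ vertices. There are at most $Cn^{m+1}$ such trees, and $|\mathcal J|^{2m}$ ways to assign a pair of lattice indices to each edge. Condition on all the $B_i$, and integrate out the independent $u_i$ one leaf at a time. By \eqref{eq:ball}, each labelled tree is present with probability at most $\varpi^m$. This gives the first term.

Suppose that $i$ and $j$ have two contacts, with lattice indices $(z_1,z_1')\ne(z_2,z_2')$. Subtracting the two contact conditions gives
\[
\|B_i(z_1-z_2)-B_j(z_1'-z_2')\|\le2r .
\]
One of the two integer vectors is nonzero, so this has probability at most $\varpi$. Given $B_i$ and $B_j$, the first contact has probability at most $\varpi$. Summing over the pairs $i,j$ and the $|\mathcal J|^4$ choices of indices gives the second term.
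\end{proof}

The next claim shows that randomly placed false points have almost no effect on the law of $Y$. A similar phenomenon, that a hidden pairing of scalar observations is nearly undetectable, occurs in the broken sample problem \cite{BH}.

\begin{cla}\label{cl:hide}
Fix sites in $\cE$ and a deterministic family $\bL^0$. Let $T_1,\dots,T_n$ be independent random finite sets, with $T_i$ disjoint from $L_i^0$. Put $L_i=L_i^0\cup T_i$, and suppose that $|L_i|\le J$ for all $i$. Suppose also that, for every $i$ and every set $\Gamma$ of at most $J$ points, $T_i$ comes within distance $r$ of $\Gamma$ with probability at most $\pi$. Then
\[
\TV\big(\E\,\QQ(\bL),\,\QQ(\bL^0)\big)\le\Pr(\bL\text{ is not sparse})+Cn\pi .
\]
\end{cla}

\begin{proof}[Proof of Claim \ref{cl:hide}]
We may assume that $\bL^0$ is sparse, since otherwise the right side is at least one. Visit the indices in a uniformly random order. At index $i$, add $T_i$ to the $i$th list if the resulting family is sparse, and do nothing otherwise. Let $\bL^l$ be the family after $l$ visits. Every $\bL^l$ is sparse, and $\bL^n=\bL$ whenever $\bL$ is sparse. It therefore suffices to bound $\sum_l\TV(\E\QQ(\bL^{l+1}),\E\QQ(\bL^l))$ by $Cn\pi$.

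Condition on the first $l$ visits. Put $\nu=n-l$ and $\Sigma=\Sigma(\bL^l)$. The next index $i$ is uniform among the $\nu$ unvisited ones, and $T_i$ has its original law. The next covariance matrix is $\Sigma+E$, where
\[
E=e_ig^\top+ge_i^\top,\qquad g_i=0,\qquad\Pr(g_j\ne0\mid i)\le\pi\quad\text{for every }j .
\]
Here $g=0$ if the addition is refused. Each pair of indices has at most one contact, so $E$ and $\Sigma$ have disjoint supports. The entries of $\Sigma-E$ and $\Sigma+E$ thus have the same absolute values, and \eqref{eq:dom} gives $\Sigma\pm E\succeq\delta I_n$. Consequently
\begin{equation}\label{eq:norm}
\|\Sigma^{-1/2}E\Sigma^{-1/2}\|\le1-\delta',\qquad\delta'=\frac{\delta}{2(1+\tau)} .
\end{equation}

Let $(i',g',E')$ be an independent copy of $(i,g,E)$. By Lemma \ref{lem:gauss}(b), the $\chi^2$ divergence of the mixture $\E\,\cN(0,\Sigma+E)$ from $\cN(0,\Sigma)$ equals
\[
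\chi^2=\E\big[\mathcal D^{-1/2}-1\big],\qquad\mathcal D=\det\big(I_n-\Sigma^{-1}E\Sigma^{-1}E'\big).
\]
The matrix $\Sigma^{-1}E\Sigma^{-1}E'$ has rank at most two, and by \eqref{eq:norm} its spectral radius is at most $1-\delta'$. Hence $\mathcal D^{-1/2}\le1/\delta'$.

Next we show that $\mathcal D$ is usually exactly one. Define the $2\times2$ matrices
\[
G=[e_i,\,g]^\top\Sigma^{-1}[e_{i'},\,g'],\qquad\Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Since $E=[e_i,g]\,\Omega\,[e_i,g]^\top$, Sylvester's determinant identity gives
\[
\mathcal D=\det(I_2-\Omega G\Omega G^\top)=1-2(G_{11}G_{22}+G_{12}G_{21})+(G_{11}G_{22}-G_{12}G_{21})^2 .
\]
So $\mathcal D=1$ unless $G_{11}G_{22}\ne0$ or $G_{12}G_{21}\ne0$.

Write $j\sim j'$ if $j$ and $j'$ lie in the same component of the contact graph of $\bL^l$. The matrix $\Sigma^{-1}$ is block diagonal along these components, each of which has at most $m$ vertices.
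\begin{itemize}
\item If $G_{11}G_{22}\ne0$, then $i\sim i'$, and $g_jg'_{j'}\ne0$ for some $j\sim j'$. This has probability at most $(m/\nu)\cdot nm\pi^2$.
\item If $G_{12}G_{21}\ne0$, then $g'_{j'}\ne0$ for some $j'\sim i$, and $g_j\ne0$ for some $j\sim i'$. This has probability at most $m^2\pi^2$.
\end{itemize}
Both bounds use that $g$ and $g'$ are independent given $(i,i')$. It follows that $\chi^2\le C\pi^2n/\nu$.

Since $\TV\le\frac12\sqrt{\chi^2}$, averaging over the first $l$ visits gives
\[
\TV\big(\E\QQ(\bL^{l+1}),\E\QQ(\bL^l)\big)\le C\pi\sqrt{\frac{n}{n-l}} .
\]
The sum over $0\le l<n$ is at most $2Cn\pi$.
\end{proof}

\emph{The null case.} Condition on $(U,S)$ with $S\in\cE$. The lists are independent of $(U,S)$ and of each other, and $\mathcal A$ always holds for large $k$. Apply Claim \ref{cl:hide} with $L_i^0=\emptyset$, $T_i=L_i$ and $J=|\mathcal J|$. By \eqref{eq:ball} we may take $\pi=C\rho$. Here $\QQ(\bL^0)=\cN(0,(1+\tau)I_n)$, so Claim \ref{cl:sparse} and \eqref{eq:small} prove (b).

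\emph{The planted case.} Condition on $(v,U,S,u_1,\dots,u_n)$ in the event $\cE\cap\mathcal A$. By Claim \ref{cl:coset}(i), the $B_i$ remain independent and keep their original law. Apply Claim \ref{cl:hide} with $L_i^0=\{u_i\}$ and $T_i=L_i\setminus\{u_i\}$. Every point of $T_i$ has the form $u_i+B_iz$ with $z\in\mathcal J\setminus\{0\}$, so again $\pi=C\rho$. By Claim \ref{cl:sparse} and \eqref{eq:small}, the expected distance between the conditional law of $Y$ and $\QQ(\bL^0)$ tends to zero. The same claim shows that $\bL^0$ is sparse with high probability.

It remains to compare $\Sigma(\bL^0)$ with $R_n(W_0)$. Their diagonals agree. Their off-diagonal entries are, respectively,
\[
\Psi_{ij}(M\|u_i-u_j\|)\,\mathbf 1\{M\|u_i-u_j\|\le k\}\qquad\text{and}\qquad\Psi_{ij}(M\|t_i-t_j\|),
\]
where $u_i=t_i+\beta\xi_i$. With high probability $\max_i\|\xi_i\|\le\ln n$. Then (A2) and the choice of $\beta$ give
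\[
\|\Sigma(\bL^0)-R_n(W_0)\|_F\le n\big\{Cn^{-2}(\ln n)^\alpha+K(k)\big\}.
\]
This tends to zero by (A3), because $n$ is polynomial in $k$. Both matrices are bounded below by a constant multiple of $I_n$. Lemma \ref{lem:gauss}(a) and Pinsker's inequality complete the proof of (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $p>1/\epsilon$ large enough for Theorem \ref{thm:red}. If the first $\liminf$ were positive, applying $T$ to the output $(S,Y)$ of the reduction would contradict Assumption \ref{as:clwe}.

Suppose that the second $\liminf$ is positive. Run the reduction, compute $\hat w(S,Y)$, and accept if $\|P_H\hat w\|\ge d^{-1/2+\epsilon}$. In the planted case $W_0\subset H$, so the acceptance probability is bounded away from zero. In the null case, up to an error $o(1)$, the subspace $H$ is uniform and independent of $\hat w$. Under that law $\E\|P_H\hat w\|^2=qk/d$. By Markov's inequality the acceptance probability is at most $qk\,d^{-2\epsilon}+o(1)\to0$. This again contradicts Assumption \ref{as:clwe}.
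\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Since $N\ge d^{aq(2b-1)}$, the two conditions on $b$ imply those of Theorem \ref{thm:cons}(a) and (b). With high probability, any unit vector $\hat w$ in an approximate maximizer then satisfies $\|P_{W_0}\hat w\|\ge1-C_0/M$. Theorem \ref{thm:hard} rules this out for polynomial time algorithms.

For the last statement, let $\hat W$ maximize $\ell_n$ and let $\mathcal B=\{W:\|P_W-P_{\hat W}\|\le C_0/M\}$. The expected posterior mass of $\mathcal B$ is $\bar\PP(W_0\in\mathcal B)$, which tends to one. A sampler whose expected distance to the posterior is at most $1-c$ lands in $\mathcal B$ with probability at least $c-o(1)$. So with probability at least $c-o(1)$ its output is within $2C_0/M$ of $W_0$, contrary to Theorem \ref{thm:hard}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Write $R=R_n(W_0)$, and let $t_{i1}$ be the first coordinate of $t_i$. Given $S$, the first coordinate of $P_{W_0}Z$ is centred Gaussian with variance
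\[
\sum_{i,j}R_{ij}t_{i1}t_{j1}\ge\sum_{i\ne j}\Theta_{ij},\qquad\Theta_{ij}=R_{ij}t_{i1}t_{j1}.
\]
Let $\varphi$ be the standard Gaussian density on $\R^q$. Substitute $t_2=t_1+x/M$, and use that $\|(I_d-P_{W_0})(s_1-s_2)\|^2/d\to2$ in probability. Dominated convergence gives
\[
V\,\E\Theta_{12}\to\int y_1^2\,\varphi(y)^2\,dy\int K\big(\sqrt{\|x\|^2+2\sigma^2}\big)\,dx>0 .
\]
The bound $R_{12}\le K(M\|t_1-t_2\|)$ gives $\E\Theta_{12}^2\le C/V$ and $\E[|\Theta_{12}|\mid s_1]\le C\|t_1\|/V$. The $U$-statistic $\sum_{i\ne j}\Theta_{ij}$ thus has mean of order $N$ and variance $O(n^3/V^2+n^2/V)=o(N^2)$. Hence $N/\|P_{W_0}Z\|^2=O_{\PP}(1)$.

Moreover $\E[|\langle s_1,s_2\rangle|\mid t_1,t_2]\le\|t_1\|\|t_2\|+\sqrt d$, so
\[
\E\|Z\|^2=\sum_{i,j}\E\big[R_{ij}\langle s_i,s_j\rangle\big]\le C\big(nd+N\sqrt d\big).
\]
Therefore $\|P_{W_0}\hat w\|^{-2}=O_{\PP}(dV/n+\sqrt d)$, which gives the first assertion. If $\sigma=0$, then $Y$ is independent of the vectors $(I_d-P_{W_0})s_i$. In that case $\E\|(I_d-P_{W_0})Z\|^2\le(1+\tau)nd$, which is $o(N)$ when $n/(Vd)\to\infty$.
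\end{proof}

\appendix
\section{Appendix: Auxiliary results}

The first lemma shows that the isotropic part of $A_W$ acts like a nugget.

\begin{lem}\label{lem:sites}
Under Assumptions \ref{as:K} and \ref{as:design}, $\Pr(\cE^c)\le2n^2\exp(-cd^{1/3})$. On $\cE$, and for large $d$, we have $R_n(W)\succeq cI_n$ for every $W$.
\end{lem}

\begin{proof}
The first statement follows from Bernstein's inequality and a union bound. The second is clear if $\tau>0$, so suppose that $\sigma>0$. Choose a compact interval in $(0,\infty)$ of positive $\mu$-measure, and let $\lambda$ belong to it. Put $D_i=\exp(-\lambda\sigma^2\|s_i\|^2/d)$, which is at least $c$ on $\cE$. Then
\[
\Lambda_{ij}:=e^{-\lambda\sigma^2\|s_i-s_j\|^2/d}=D_iD_j\sum_{l\ge0}\frac{(2\lambda\sigma^2)^l}{l!}\Big(\frac{\langle s_i,s_j\rangle}{d}\Big)^l .
\]
By the Schur product theorem, each term of the series is a positive semidefinite matrix. Fix $l$ with $nd^{-l/3}\to0$. On $\cE$, Gershgorin's theorem gives $[(\langle s_i,s_j\rangle/d)^l]\succeq I_n/2$. Hence $\Lambda\succeq cI_n$. The entrywise product of $\Lambda$ with the correlation matrix $[\exp(-\lambda M^2\|P_W(s_i-s_j)\|^2)]$ is then also at least $cI_n$. Integrating over $\lambda$ proves the lemma.
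\end{proof}

The second lemma records two standard Gaussian computations.

\begin{lem}\label{lem:gauss}
Let $f_\Sigma$ denote the density of $\cN(0,\Sigma)$.
\begin{enumerate}[label=(\alph*)]
\item If $\Sigma_1,\Sigma_2\succeq\delta I_n$, then $D(f_{\Sigma_1}\|f_{\Sigma_2})\le\|\Sigma_1-\Sigma_2\|_F^2/(2\delta^2)$.
\item If $E$ and $E'$ are symmetric, $-\Sigma\prec E\prec\Sigma$ and $-\Sigma\prec E'\prec\Sigma$, then
\[
\int\frac{f_{\Sigma+E}\,f_{\Sigma+E'}}{f_\Sigma}=\det\big(I_n-\Sigma^{-1}E\Sigma^{-1}E'\big)^{-1/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (a), the sum of the divergences in the two directions equals
\[
\tfrac12\tr\big(\Sigma_2^{-1}\Sigma_1+\Sigma_1^{-1}\Sigma_2-2I_n\big)=\tfrac12\big\|\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_1^{-1/2}\big\|_F^2 .
\]
For (b), a linear change of variables reduces the problem to $\Sigma=I_n$. The matrix $\Xi=(I_n+E)^{-1}+(I_n+E')^{-1}-I_n$ is positive definite, because each inverse exceeds $I_n/2$. The integral equals $\det\{(I_n+E)\,\Xi\,(I_n+E')\}^{-1/2}$, and $(I_n+E)\,\Xi\,(I_n+E')=I_n-EE'$.
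\end{proof}

\end{document}
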